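# TOPOLOGIES OF PARTIALLY STICKY FRÉCHET MEANS IN PHYLOGENETIC TREESPACE

Claude

*Autonomous unpublished manuscript*

## Abstract

Fréchet means of tree-valued data are often unresolved. Skwerer's sticky law of large numbers shows that the sample mean eventually has the topology of the population mean when all derivatives of the Fréchet function normal to that topology are positive. This paper treats the remaining, partially sticky, case in every codimension.

For every distribution with finite variance on Billera–Holmes–Vogtmann (BHV) treespace, the topology of the sample mean converges in distribution. Almost surely, each topology occurs with logarithmic frequency equal to its limiting probability. When edge lengths have densities, we determine exactly which topologies occur infinitely often.

For distributions with full support we also find the joint limit law of the extra edge lengths. These edges appear in generations, with lengths of orders $n^{-1/2},n^{-1},n^{-3/2},\dots$. Central limit theorems detect only the first generation.

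## 1 Introduction

An edge in the mean of a sample of trees is commonly read as evidence for a branching in the population. It is therefore important to know which edges can be produced by sampling alone, and how often.

Let $T^1,T^2,\dots$ be independent observations from a distribution $\mu$ on the treespace $\mathcal T_r$. Write $\bar T$ for the population Fréchet mean, $\bar T_n$ for the mean of the first $n$ observations, and $E(\cdot)$ for the topology of a tree. The sticky law of large numbers (LLN) of Skwerer (2014, Sec. 4.4) has three cases. In the *non-sticky* case $\bar T$ is binary. In the *sticky* case the Fréchet function has positive derivative in every direction normal to the orthant of $\bar T$. In both, $E(\bar T_n)=E(\bar T)$ for all large $n$, almost surely.

In the *partially sticky* case some normal derivative is zero. There the theorem asserts that positive derivatives remain positive in large samples, and that the orthant of a direction with zero derivative contains the sample mean with positive probability. It does not determine which topologies persist or how often they occur.

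The main result here, Thm. 5.2, is a law for the topology that covers all three cases.

1. With a finite first moment, $E(\bar T_n)$ eventually belongs to an explicit family of *reachable* topologies. They are obtained from $E(\bar T)$ by adding the edges of a direction with zero derivative, recomputing the derivatives at the new topology, and repeating.
2. With a finite second moment and no other assumption, $\mathbb P(E(\bar T_n)=S)$ converges for every topology $S$. The limit is the Gaussian measure of a cone, and is also the almost sure logarithmic frequency of $S$.
3. If, in addition, edge lengths have densities, a necessary and sufficient condition identifies the topologies that occur infinitely often. They are exactly those with positive limiting probability.

The repetition in item 1 is essential. For measures with full support, Thm. 6.2 shows that edges of the $k$th generation have length of order $n^{-k/2}$. In Example 6.3, $\bar T$ is the star tree and the derivative vanishes only along a single split. Nevertheless $\bar T_n$ is fully resolved with positive limiting probability.

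The paper is organized as follows. Sec. 2 reviews earlier work. Sec. 3 bounds the error in the first-order expansion of the Fréchet function. Sec. 4 characterizes the topology of a mean by finitely many signs. Sec. 5 proves the main result, Sec. 6 treats edge lengths, and Sec. 7 discusses extensions.

## 2 Existing results on stickiness

The space $\mathcal T_3$ is an open book, for which Hotz et al. (2013) analyzed all three cases. The sample mean is in a given page exactly when a folded random walk is positive, so its topology is governed by one-dimensional limit theory. Jaffe (2026) uses these walks to obtain precise asymptotics for the sticking time in the sticky case on open books. Sec. 5 constructs a walk that plays the same role, asymptotically, in any codimension.

For general $r$, the sticky case also appears in Barden and Le (2018). Lammers et al. (2023) prove a converse under a nondegeneracy assumption: if a normal derivative vanishes, the sample mean leaves the orthant of $\bar T$ infinitely often. Our results determine where it goes.

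The closest work on partial stickiness in higher codimension consists of central limit theorems. These were proved for $\mathcal T_4$ by Barden, Le and Owen (2013), for planar singularities by Huckemann et al. (2015), for orthant spaces by Barden and Le (2018), and for stratified spaces by Mattingly, Miller and Tran (2023). They describe $\bar T_n$ at scale $n^{-1/2}$. At that scale an absent edge cannot be distinguished from one of length $o(n^{-1/2})$, and Example 6.3 shows that such edges do occur.

## 3 Differential analysis of the Fréchet function

### 3.1 A variational form of the distance

Fix $r\ge3$. Let $\mathcal S$ be the set of splits of $\{0,\dots,r\}$ with at least two labels on each side. Write $a\nsim b$ if $a$ and $b$ are incompatible. A *topology* is a set of pairwise compatible splits. A *tree* is a vector $x\in\mathbb R_{\ge0}^{\mathcal S}$ whose support $E(x)$ is a topology. With the induced length metric $d$, trees form the complete CAT(0) space $\mathcal T_r$ (Billera, Holmes and Vogtmann, 2001). We omit pendant edges, whose lengths are simply averaged.

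Norms and dot products are Euclidean, and $1_e$ is a coordinate vector. The vector $x|U$ is $x$ with its coordinates outside $U$ set to zero. For a topology $S$:

- $\mathcal O(S)$ is its closed orthant.
- $I(S)$ is the set of splits incompatible with some member of $S$.
- $t^S=t|(\mathcal S\setminus I(S))$.
- $\mathcal N(S)$ is the set of trees with no edge in $S\cup I(S)$. These are the directions normal to $S$.

For $x,t\in\mathbb R^{\mathcal S}$ define

$$
N(x,t)=\frac12\inf\Big\{\sum_a\frac{x_a^2}{u_a}+\sum_b t_b^2v_b:\ u,v\in(0,\infty)^{\mathcal S},\ u_a\le v_b\text{ whenever }a\nsim b\Big\}. \tag{1}
$$

Variational norms of this kind are studied by Obozinski and Bach (2012). For trees $x,t$, put $A=E(x)\cap I(E(t))$ and $B=E(t)\cap I(E(x))$. Only the variables $(u_a)_{a\in A}$ and $(v_b)_{b\in B}$ matter, since the others can be sent to $0$ or $\infty$ at no cost. In these variables the sublevel sets are compact, so the infimum is attained.

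We use the following part of the geodesic theorem of Owen and Provan (2011). There are partitions $A_1,\dots,A_k$ of $A$ and $B_1,\dots,B_k$ of $B$ such that $A_i$ is compatible with $B_j$ for $i>j$, the ratios $\|x|A_l\|/\|t|B_l\|$ are nondecreasing, and

$$
d^2(x,t)=\|x-t\|^2+2\sum_l\|x|A_l\|\,\|t|B_l\|.
$$

The geodesic is piecewise linear and uses only edges of $x$ and $t$.

**Lemma 3.1.** *For trees $x,t$, we have $d^2(x,t)=\|x-t\|^2+2N(x,t)$.*

*Proof.* Setting $u_a=v_b=\|x|A_l\|/\|t|B_l\|$ for $a\in A_l$ and $b\in B_l$ is feasible in (1). This proves "$\ge$".

Conversely, take feasible $u,v$ and define a path on $[0,1]$. Shrink each $a\in A$ linearly so that it vanishes at time $u_a/(1+u_a)$. Grow each $b\in B$ linearly from time $v_b/(1+v_b)$. Interpolate the other coordinates linearly. Incompatible edges are never present together, so the path lies in $\mathcal T_r$. Its energy is

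$$
\|x-t\|^2+\sum_{a\in A}x_a^2/u_a+\sum_{b\in B}t_b^2v_b,
$$

and is at least $d^2(x,t)$. ∎

Several properties follow from (1). The substitution $(u,v)\mapsto(1/v,1/u)$ shows that $N$ is symmetric. Joint convexity of $x_a^2/u_a$ and rescaling show that $N(\cdot,t)$ is a seminorm. It is a nondecreasing function of each $|x_a|$, and does not depend on $x_a$ when $a$ is compatible with $E(t)$. Taking all $u_a,v_b$ equal gives $N(x,t)\le\|x\|\|t\|$.

Moreover, $N$ is convex in $x_a$ and concave in $x_a^2$, so it is differentiable in $x_a$ when $x_a>0$. The same holds for $t_b$. The objective at a minimizer touches $N$ from above, which gives

$$
\partial N/\partial x_a=x_a/u_a,\qquad \partial N/\partial t_b=t_bv_b\qquad(a\in A,\ b\in B). \tag{2}
$$

Thus the minimizer is unique. Denote it by $u_a(x,t),v_b(x,t)$, and put $u_a=\infty$ for $a\in E(x)\setminus A$. The derivatives in (2) are at most $\|t\|$ and $\|x\|$ respectively, so

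$$
x_a/\|t\|\le u_a(x,t)\le v_b(x,t)\le\|x\|/t_b\qquad(a\in E(x),\ b\in E(t),\ a\nsim b). \tag{3}
$$

### 3.2 Adding edges to a tree

Let $E(x)=S$ and $y\in\mathcal N(S)$. For a tree $t$ put

$$
\rho(x,y,t)=N(x+y,t)-N(x,t)-N(y,t^S).
$$

Call $a\in E(y)$ *free* if it is compatible with every edge of $t^S$. For a tree $x'$ with $E(x')\supseteq S$, put

$$
c_a^S(x',t)=\max\{1/v_b(x',t):b\in E(t)\cap I(S),\ b\nsim a\},
$$

where an empty maximum is zero.

**Lemma 3.2.** *With this notation,*

$$
\sum_{a\in E(y)\text{ free}}y_a^2\,c_a^S(x+y,t)\ \le\ 2\rho(x,y,t)\ \le\ \sum_{a\in E(y)}y_a^2\Big(c_a^S(x,t)-\frac1{u_a(y,t^S)}\Big)^{+}.
$$

*In particular, $0\le2\rho\le\|t\|\|y\|^2/\min_{e\in S}x_e$, where an empty minimum is $\infty$.*

*Proof.* Divide the terms of the minimum defining $2N(x+y,t)$ into three groups. Those with $a\in S$ or $b\in I(S)$ sum to at least $2N(x,t)$. Those with $a\in E(y)$ not free, or $b\notin I(S)$, sum to at least $2N(y,t^S)$. Each free $a$ contributes $y_a^2/u_a\ge y_a^2c_a^S(x+y,t)$. This is the lower bound.

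For the upper bound, use the minimizer for $(x,t)$ on $a\in S$ and $b\in I(S)$. Use $v_b(y,t^S)$ for the remaining $b$. For $a\in E(y)$ set

$$
1/u_a=\max\{1/u_a(y,t^S),\ c_a^S(x,t)\}.
$$

This choice is feasible for $(x+y,t)$, and its value exceeds $2N(x,t)+2N(y,t^S)$ by the stated sum. The last assertion follows from (3). ∎

For a probability measure $\nu$ with finite first moment, the Fréchet function

$$
F_\nu(x)=\int\big(d^2(x,t)-\|t\|^2\big)\,d\nu(t)
$$

is strictly convex along geodesics and has a unique minimizer, the mean of $\nu$ (Sturm, 2003). Define

$$
\Phi_S(y,t)=N(y,t^S)-y\cdot t,\qquad D_\nu(S,y)=\int\Phi_S(y,t)\,d\nu(t).
$$

For $E(x)=S$, $y\in\mathcal N(S)$ and $z\in\mathcal N(S\cup E(y))$, Lem. 3.1 and the definition of $\rho$ give

$$
\tfrac12\big[F_\nu(x+y)-F_\nu(x)\big]=D_\nu(S,y)+\tfrac12\|y\|^2+\int\rho(x,y,t)\,d\nu(t), \tag{4}
$$

$$
D_\nu(S,y+z)=D_\nu(S,y)+D_\nu(S\cup E(y),z)+\int\rho(y,z,t^S)\,d\nu(t). \tag{5}
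$$

By Lem. 3.2, $2D_\nu(S,y)$ is the normal directional derivative. That it depends on $x$ only through $S$, and is convex in $y$, was observed by Skwerer (2014). We need convexity for each $t$ separately. It holds along geodesics of $\mathcal N(S)$ because scaling maps geodesics to geodesics and

$$
\Phi_S(y,t)=\lim_{\varepsilon\downarrow0}\frac{d^2(\varepsilon y,t^S)-\|t^S\|^2}{2\varepsilon}.
$$

## 4 The topology of the Fréchet mean of a probability measure

Assume that $\mu$ has finite first moment, and let $T$ have law $\mu$. Write $\mu_n$ for the empirical measure, and use the subscript $n$ for $\mu_n$. In this section $\nu$ is $\mu$ or $\mu_n$.

If $T_e=0$ almost surely, then $F_\nu$ is strictly increasing in $x_e$, so the mean does not contain $e$. We discard all such splits. Thus **every split considered below satisfies $\mathbb P(T_e>0)>0$**. The remaining trees form a convex subset of treespace.

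A *pair* is an inclusion $S\subsetneq R$ of topologies. For each pair define

$$
\kappa_\nu(S,R)=\min\Big\{D_\nu(S,y):y\in\mathcal O(R\setminus S),\ \sum_ey_e=1\Big\}.
$$

Call $S$ *stable* for $\nu$ if $\kappa_\nu(S,R)\ge0$ for all $R\supsetneq S$, that is, if $D_\nu(S,\cdot)\ge0$ on $\mathcal N(S)$.

Lammers, Nye and Huckemann (2024, Thm. 3.1) use negative derivatives along single splits to find edges of the mean. The next lemma is a necessary and sufficient condition in the same spirit.

**Lemma 4.1.** *The mean of $\nu$ has topology $S$ if and only if $S$ is stable for $\nu$ and $\kappa_\nu(S',S)<0$ for every $S'\subsetneq S$.*

*Proof.* Suppose the mean $x$ has topology $S$. Applying (4) to $\varepsilon y$ and letting $\varepsilon\downarrow0$ proves stability. For $S'\subsetneq S$ we have $F_\nu(x)<F_\nu(x|S')$. Since $\rho\ge0$, (4) gives $D_\nu(S',x|(S\setminus S'))<0$.

Conversely, suppose both conditions hold, and let $x$ minimize $F_\nu$ on $\mathcal O(S)$. If $E(x)=S'\subsetneq S$, then (4) gives $\kappa_\nu(S',S)\ge0$, a contradiction. Hence $E(x)=S$. Every tree near $x$ has the form $x'+y$ with $E(x')=S$ and $y\in\mathcal N(S)$. By stability and (4), $F_\nu(x'+y)\ge F_\nu(x')\ge F_\nu(x)$. So $x$ is a local minimizer, and by convexity it is the mean. ∎

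**Definition 4.2.** A nonzero $y\in\mathcal N(S)$ is *critical at $S$* if $D_\mu(S,y)=0$. Put $S_0=E(\bar T)$. A topology $S$ is *reachable* if there is a chain $S_0\subset\dots\subset S_k=S$, with $k\ge0$, in which $S_{j+1}=S_j\cup E(y_j)$ and $y_j$ is critical at $S_j$.

**Lemma 4.3.** *A reachable topology $S$ is stable for $\mu$, and $\kappa_\mu(S',S)\le0$ for every $S'\subsetneq S$.*

*Proof.* The topology $S_0$ is stable. If $S_j$ is stable and $z\in\mathcal N(S_{j+1})$, then (5) gives

$$
0\le D_\mu(S_j,y_j+\varepsilon z)=\varepsilon D_\mu(S_{j+1},z)+O(\varepsilon^2).
$$

Hence $S_{j+1}$ is stable.

For the second assertion, note that enlarging the first argument of $D_\mu$ cannot increase it, because $N$ is monotone. If $S_0\not\subseteq S'$, Lem. 4.1 supplies $y\in\mathcal O(S_0\setminus S')$ with $D_\mu(S',y)\le D_\mu(S'\cap S_0,y)<0$.

Otherwise take the largest $j$ with $S_j\subseteq S'$. Write $y_j=y'+y''$ with $y'=y_j|S'$. Then $y''\ne0$, and (5) and the stability of $S_j$ give

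$$
0=D_\mu(S_j,y_j)\ge D_\mu(S_j,y')+D_\mu(S_j\cup E(y'),y'')\ge D_\mu(S',y'').\qquad∎
$$

**Definition 4.4.** A topology $S$ is *flat* if there are nonzero $y_1,\dots,y_k\in\mathcal N(S)$, with $k\ge1$, such that $\sum_j\Phi_S(y_j,T)=0$ almost surely.

For example, suppose $\mu$ lives on two legs of $\mathcal T_3$ and charges both. The data then lie on a line, and the star topology is flat.

**Definition 4.5.** The measure $\mu$ has *diffuse edge lengths* if, for every split $e$ and every Borel function $f$ of the other coordinates,

$$
\mathbb P\big(0<T_e=f((T_a)_{a\ne e})\big)=0.
$$

By Fubini's theorem, this holds whenever the edge lengths have a joint density given the topology.

## 5 LLN for the topology of the sample mean

Almost surely, $\mu_n\to\mu$ in the 1-Wasserstein distance. The mean is 1-Lipschitz for that distance (Sturm, 2003, Thm. 6.3), and $\Phi_S(y,\cdot)$ is $2\|y\|$-Lipschitz. Therefore, almost surely,

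$$
\bar T_n\to\bar T,\qquad \sup_{\|y\|\le1}|D_n(S,y)-D_\mu(S,y)|\to0\quad\text{for every }S. \tag{6}
$$

This determines the eventual sign of $\kappa_n(\pi)$ for each pair $\pi$ with $\kappa_\mu(\pi)\ne0$. Call the remaining pairs *critical*.

### 5.1 A random walk for the critical pairs

Assume here that $\mathbb E\|T\|^2<\infty$. We linearize each minimum on its set of minimizers, as in the delta method for optimal values (Shapiro, 1991). A separate argument is needed when the linearization is degenerate.

Let $\pi=(S,R)$ be critical, and let $K_\pi$ be the compact convex set of minimizers defining $\kappa_\mu(\pi)$. The formula for $\Phi_S(\cdot,t)$ defines a sublinear function on all of $\mathbb R^{R\setminus S}$. Its expectation is nonnegative there, because replacing coordinates by their absolute values cannot increase it.

By Strassen (1965, Thm. 1), a linear functional dominated by an integral of sublinear functionals with integrable norms is an integral of linear functionals dominated by them. Applied to the zero functional, this gives a measurable $z^\pi$ with $\mathbb Ez^\pi(T)=0$ such that, almost surely,

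$$
y\cdot z^\pi(T)\le\Phi_S(y,T)\quad\text{for all }y,\qquad\text{with equality for }y\in K_\pi. \tag{7}
$$

Equality holds because both sides have mean zero on $K_\pi$. By continuity it holds simultaneously for all such $y$. Also $\|z^\pi(T)\|\le2\|T\|$.

Concatenate these vectors into $Z=(z^\pi)_\pi$, and put $W_n=\sum_{i\le n}Z(T^i)$. Let $\Lambda$ be the smallest linear subspace containing $Z(T)$ almost surely. Then $W_n/\sqrt n$ converges in distribution to a centered Gaussian vector $G$ with positive density on $\Lambda$. For $w=(w^\pi)_\pi\in\Lambda$ put

$$
m_\pi(w)=\min_{y\in K_\pi}y\cdot w^\pi.
$$

Say that a pair $\pi$ *passes at $w$* if $\kappa_\mu(\pi)>0$, or if $\pi$ is critical and $m_\pi(w)>0$. Define

$$
\Lambda_S=\{w\in\Lambda:\text{every pair }(S,R)\text{ passes and no pair }(S',S)\text{ passes}\},\qquad p_S=\mathbb P(G\in\Lambda_S).
$$

**Lemma 5.1.** *There is an open set $\Lambda_0\subseteq\Lambda$ of full measure, on which the set of passing pairs is locally constant, such that the following holds almost surely. Whenever $W_n/\sqrt n\to w\in\Lambda_0$ along a subsequence, then eventually along that subsequence $\kappa_n(\pi)>0$ for every pair passing at $w$, and $\kappa_n(\pi)<0$ for every other pair.*

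*Proof.* By (6) it suffices to treat a critical pair $\pi=(S,R)$. For each one we remove a closed null set from $\Lambda$.

*Case 1: no $y\in K_\pi$ satisfies $y\cdot w^\pi=0$ for all $w\in\Lambda$.* The functionals $w\mapsto y\cdot w^\pi$, for $y\in K_\pi$, form a compact convex set not containing zero. By separation, $m_\pi(w_0)>0$ for some $w_0\in\Lambda$. Since $m_\pi(w+sw_0)\ge m_\pi(w)+sm_\pi(w_0)$ for $s>0$, each line parallel to $w_0$ meets $\{m_\pi=0\}$ at most once. Remove this null set.

If $m_\pi(w)<0$, choose $y\in K_\pi$ with $y\cdot w^\pi<0$. By (7), $D_n(S,y)=y\cdot W_n^\pi/n<0$ eventually.

If $m_\pi(w)>0$, then $y\cdot w^\pi$ is bounded below by a positive constant on a neighborhood of $K_\pi$ in the simplex. On that neighborhood, (7) gives $D_n(S,y)>0$ eventually. On the rest of the simplex, $D_\mu(S,y)$ is bounded below by a positive constant, and (6) applies.

*Case 2: some $y\in K_\pi$ satisfies $y\cdot w^\pi=0$ for all $w\in\Lambda$.* Then $\pi$ never passes, and $D_n(S,y)=0$ for every $n$. Fix $e\in E(y)$. By (7) and differentiability in positive coordinates, almost surely

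$$
z_e^\pi(T)=\frac{\partial\Phi_S}{\partial y_e}(y,T).
$$

When $T_e>0$, the split $e$ is compatible with $E(T)$, so this derivative equals $-T_e\ne0$. That event has positive probability. Hence $\{w:w_e^\pi=0\}$ is a proper subspace of $\Lambda$. Remove it.

If $w_e^\pi\ne0$, then eventually $\partial D_n(S,y)/\partial y_e=(W_n^\pi)_e/n\ne0$. Since $y_e>0$, a small change of this coordinate makes $D_n$ negative within the orthant. By homogeneity, $\kappa_n(\pi)<0$. ∎

### 5.2 The main result

**Theorem 5.2 (Sticky law of large numbers for topologies).** *Let $\mu$ be a probability measure on $\mathcal T_r$ with finite first moment.*

1. *Almost surely, $E(\bar T_n)$ is reachable for all sufficiently large $n$.*

2. *If $\mu$ has finite second moment, then for every topology $S$,*

$$
\lim_{n\to\infty}\mathbb P\big(E(\bar T_n)=S\big)=p_S,\qquad
\lim_{M\to\infty}\frac1{\log M}\sum_{n\le M}\frac{\mathbf 1\{E(\bar T_n)=S\}}n=p_S\quad\text{a.s.}
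$$

3. *Suppose $\mu$ has finite second moment and diffuse edge lengths. If $S$ is reachable and not flat, then $p_S>0$, and almost surely $E(\bar T_n)=S$ infinitely often. Every other topology almost surely occurs only finitely often.*

In the sticky and non-sticky cases only $S_0$ is reachable, so part 1 recovers those cases of Skwerer's theorem.

*Proof. Part 1.* By (6), for all large $n$ the topology $S=E(\bar T_n)$ contains $S_0$, and $\kappa_n(\pi)>0$ whenever $\kappa_\mu(\pi)>0$.

Suppose $S'\subsetneq S$ is reachable. Lem. 4.1 gives $\kappa_n(S',S)<0$, so $\kappa_\mu(S',S)\le0$. Since $S'$ is stable by Lem. 4.3, $\kappa_\mu(S',S)=0$. Thus $\mathcal O(S\setminus S')$ contains a critical direction at $S'$, and $S$ contains a larger reachable topology. Starting from $S_0$, we reach $S$ in finitely many steps.

*Part 2.* The almost sure central limit theorem for independent, identically distributed, centered variables of finite variance (Lacey and Philipp, 1990) gives

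$$
\frac1{\log M}\sum_{n\le M}\frac1n\,\delta_{W_n/\sqrt n}\ \Longrightarrow\ \operatorname{Law}(G)\qquad\text{a.s.} \tag{8}
$$

The vector statement follows from the scalar one applied to all rational linear combinations of the coordinates.

In particular, almost surely every $w\in\Lambda_0$ is a subsequential limit of $W_n/\sqrt n$. Along such a subsequence, Lems. 4.1 and 5.1 show that eventually $E(\bar T_n)=S$ if and only if $w\in\Lambda_S$. Therefore the open sets $\Lambda_S\cap\Lambda_0$ partition $\Lambda_0$, and $\sum_Sp_S=1$.

Let $Q\subseteq\Lambda_S\cap\Lambda_0$ be compact. By the same lemmas and compactness, almost surely only finitely many $n$ satisfy both $W_n/\sqrt n\in Q$ and $E(\bar T_n)\ne S$. By the central limit theorem and (8), both sequences in part 2 have lower limit at least $\mathbb P(G\in\operatorname{int}Q)$. Exhausting $\Lambda_S\cap\Lambda_0$ by countably many compact sets gives lower limits at least $p_S$. The sums of these sequences over the finitely many topologies tend to $1=\sum_Sp_S$, so both limits equal $p_S$.

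*Part 3.* Let $S$ be reachable and not flat. By Lem. 4.3, every noncritical pair $(S,R)$ passes, and no noncritical pair $(S',S)$ passes. For each critical pair $(S',S)$ choose $y_{S'}\in K_{(S',S)}$. Consider the compact set of linear functionals on $\Lambda$ consisting of

$$
w\mapsto y\cdot w^{(S,R)}\quad(y\in K_{(S,R)}),\qquad\qquad w\mapsto-y_{S'}\cdot w^{(S',S)},
$$

where $(S,R)$ and $(S',S)$ range over critical pairs.

We claim that its convex hull does not contain zero. Otherwise, evaluation at $Z(T)$ and (7) give

$$
\sum_j\Phi_S(y_j,T)-\sum_{S'}\theta_{S'}\Phi_{S'}(y_{S'},T)=0\qquad\text{a.s.} \tag{9}
$$

Here the $y_j\in\mathcal N(S)$ are nonzero, $\theta_{S'}\ge0$, and either the first sum is nonempty or some $\theta_{S'}$ is positive. Since $S$ is not flat, some $\theta_{S'}$ is positive. So $y^*=\sum\theta_{S'}y_{S'}$ has a positive coordinate $e\in S$.

The split $e$ is compatible with the supports of all directions in (9), so none of the $N$-terms depends on $T_e$. Also $(y_j)_e=0$. Thus (9) expresses $y_e^*T_e$ as a function of the other coordinates, almost surely. This contradicts diffuseness and proves the claim.

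By separation, there is a nonempty open set of $w$ on which all these functionals are positive. This set lies in $\Lambda_S$, so $p_S>0$. By part 2, $S$ occurs infinitely often.

Unreachable topologies are covered by part 1. Finally, let $S$ be flat, with $y_1,\dots,y_k$ as in Def. 4.4. Fix $e\in E(y_1)$, and put $f(t)=(\partial\Phi_S/\partial y_e)(y_1,t)$. If $E(\bar T_n)=S$, the numbers $D_n(S,y_j)$ are nonnegative and sum to zero. Hence $y_1$ minimizes $D_n(S,\cdot)$, and

$$
\sum_{i\le n}f(T^i)=0.
$$

On $\{T_e^i>0\}$ we have $f(T^i)=-T_e^i$. By independence and diffuseness, for each $i\le n$ the probability that $T_e^i>0$ and the displayed sum vanishes is zero. So almost surely $S$ never occurs once a tree containing $e$ has been observed, and such a tree is observed almost surely. ∎

Diffuseness cannot be dropped from part 3. Put equal masses at unit distance on two legs of $\mathcal T_3$. The star topology is flat and has limiting probability zero, but it occurs at every return of a simple random walk to the origin.

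## 6 Lengths of the extra edges

In this section $\mu$ has finite second moment and its support is all of $\mathcal T_r$. Diffuseness is not needed.

### 6.1 The forest of critical vertices

Identify an interior vertex $\alpha$ of a topology with the partition of the leaves into its branches. Let $L_\alpha$ be the set of splits each of whose sides is a union of at least two branches. The splits that can be added to $S$ form the disjoint union of the sets $L_\alpha$ over the vertices of $S$. Splits at different vertices are compatible. Consequently,

$$
\text{if }\alpha\text{ is a vertex of }S,\ a\in L_\alpha\text{ and }b\nsim a,\quad\text{then }b\in I(S)\iff b\notin L_\alpha. \tag{10}
$$

For $E(y)\subseteq L_\alpha$ put $\Phi_\alpha(y,t)=N(y,t|L_\alpha)-y\cdot t$, and let $D_\nu(\alpha,y)$ be its integral. By (10), the minimization in (1) separates over vertices:

$$
\Phi_S(y,t)=\sum_\alpha\Phi_\alpha(y|L_\alpha,t). \tag{11}
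$$

This reflects the product decomposition of the tangent cone in Lammers, Nye and Huckemann (2024, Thm. 3.7).

**Lemma 6.1.** *If $\alpha$ is a vertex of a topology that is stable for $\mu$, there is at most one unit critical direction with edges in $L_\alpha$.*

*Proof.* Suppose $y\ne y'$ are two, and let $\gamma$ be the geodesic between them. By convexity and stability, $D_\mu(\alpha,\cdot)$ vanishes on $\gamma$. The convex function $\Phi_\alpha(\gamma(\cdot),t)$ is therefore affine for almost every $t$. By continuity and full support, it is affine for every $t$. For $b\in L_\alpha$, (1) gives

$$
\Phi_\alpha(z,1_b)=\|z|I(\{b\})\|-z_b.
$$

Each linear piece of $\gamma$ lies in the orthant of a binary tree whose leaves are the branches of $\alpha$. Color these leaves with two colors so that any two leaves sharing a vertex have different colors. Both sides of every interior edge contain such a pair. The coloring is therefore a split $b\in L_\alpha$ incompatible with every interior edge of that tree. On this piece, $\Phi_\alpha(\gamma,1_b)=\|\gamma\|$. A segment on which the norm is affine lies on a ray from the origin. Since $y$ and $y'$ lie on different rays, $\gamma$ passes through the origin.

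Hence $y$ and $y'$ share no orthant, and they contain incompatible splits $P_1P_2|P_3P_4$ and $P_1P_3|P_2P_4$. The split $c=P_1P_4|P_2P_3$ belongs to $L_\alpha$ and is incompatible with both. Thus $\Phi_\alpha(\gamma,1_c)$ is positive at both endpoints and zero at the origin. It is not affine, a contradiction. ∎

When this unit direction exists, call $\alpha$ *critical*, denote the direction by $y_\alpha$, and put $E_\alpha=E(y_\alpha)$. Build a rooted forest $\mathcal F$ as follows. Its roots are the critical vertices of $S_0$. Adding $E_\alpha$ replaces $\alpha$ by several vertices, and the critical ones among them are its children. Lem. 4.3 ensures that Lem. 6.1 applies at each step.

Write $\beta\preceq\alpha$ if $\beta$ is $\alpha$ or an ancestor of $\alpha$. Let $k(\alpha)$ be the number of such $\beta$, the *generation* of $\alpha$. By (11), the reachable topologies are exactly

$$
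S(J)=S_0\cup\bigcup_{\alpha\in J}E_\alpha,
$$

where $J\subseteq\mathcal F$ is closed under taking ancestors.

Let $(\zeta_\alpha)_{\alpha\in\mathcal F}$ be centered Gaussian with the covariance of $(\Phi_\alpha(y_\alpha,T))_\alpha$. For each $\alpha$, define

$$
g_\alpha(t)=\sum_a(y_\alpha)_a^2\times
\begin{cases}
c_a^{S_0}(\bar T,t),&\alpha\text{ is a root},\\
c_a^{E_\beta}(y_\beta,t|L_\beta),&\alpha\text{ has parent }\beta,
\end{cases}
$$

where the sum is over the $a\in E_\alpha$ compatible with every edge of $t|L_\alpha$. Put

$$
h_\alpha=\mathbf 1\{\alpha\text{ is a root}\}+\mathbb E\,g_\alpha(T).
$$

This is finite by (3).

### 6.2 A limit theorem at all scales

**Theorem 6.2.** *Let $\mu$ have full support and finite second moment. Then $\zeta$ has nonsingular covariance and every $h_\alpha$ is positive. Put $J=\{\alpha:\zeta_\beta>0\text{ for all }\beta\preceq\alpha\}$. Jointly in distribution,*

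$$
E(\bar T_n)\longrightarrow S(J),\qquad
n^{k(\alpha)/2}\,(\bar T_n|E_\alpha)\longrightarrow\Big(\prod_{\beta\preceq\alpha}\frac{\zeta_\beta^+}{h_\beta}\Big)y_\alpha\quad(\alpha\in\mathcal F).
$$

*In particular, every reachable topology has positive limiting probability, and almost surely these are exactly the topologies that occur infinitely often.*

*Proof.* Put $S_\alpha=S_0\cup\bigcup_{\beta\prec\alpha}E_\beta$ and $U_\alpha=\bigcup_{\beta\succeq\alpha}E_\beta\subseteq L_\alpha$.

*Step 1: nondegeneracy.* A linear relation among the centered variables $\Phi_\alpha(y_\alpha,T)$ would hold at every tree, by full support. The sets $E_\alpha$ are disjoint and mutually compatible. So for $e\in E_\alpha$, the value $\Phi_\beta(y_\beta,1_e)=-(y_\beta)_e$ is nonzero exactly when $\beta=\alpha$. The relation is therefore trivial.

For a root, $h_\alpha\ge1$. Let $\alpha$ have parent $\beta$. Choose $a\in E_\alpha$ and an edge $e\in E_\beta$ incident to $\alpha$. Extend $S_\alpha\cup\{a\}$ to a binary topology in which $a$ and $e$ are adjacent. Number the five surrounding branches so that $e=12|345$ and $a=123|45$. Replace these two edges by $14|235$ and $25|134$.

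In the resulting binary topology, the two new edges are the only ones incompatible with $a$. They are compatible with $S_\beta$ and incompatible with $e$, so by (10) they lie in $L_\beta\setminus L_\alpha$. Hence $g_\alpha>0$ on this open maximal orthant, which has positive probability. Thus $h_\alpha>0$.

*Step 2: reduction to subsequences.* The pair $\pi_\alpha=(S_\alpha,S_\alpha\cup U_\alpha)$ is critical, and $K_{\pi_\alpha}$ consists of one multiple of $y_\alpha$. Put $\zeta_\alpha(w)=-y_\alpha\cdot w^{\pi_\alpha}$. By (7), $\zeta(G)$ has the stated law. By Step 1, $\pi_\alpha$ falls under Case 1 of Lem. 5.1, so $\zeta_\alpha(w)\ne0$ on $\Lambda_0$.

We work on an event of probability one on which (6), (7) and Lem. 5.1 hold. We also require that $\int\|t\|d\mu_n\to\int\|t\|d\mu$, and that $\mu_n\to\mu$ weakly on the topological disjoint union of the open orthants. The latter is the usual convergence of empirical measures on a separable metric space.

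It suffices to prove the asserted limits, with $\zeta=\zeta(w)$, along every subsequence on which $W_n/\sqrt n\to w\in\Lambda_0$. Indeed, the proposed limit is a continuous function $\Psi(w)$ on $\Lambda_0$. For each compact $Q\subset\Lambda_0$, the discrepancy from $\Psi(W_n/\sqrt n)$, multiplied by $\mathbf 1\{W_n/\sqrt n\in Q\}$, then tends to zero almost surely. The central limit theorem and an exhaustion of $\Lambda_0$ finish the argument. Fix such a subsequence.

By Thm. 5.2, eventually $E(\bar T_n)=S(J_n)$ for some $J_n$. If $\alpha\in J_n$, apply Lem. 4.1 with $S'=S(J_n)\setminus U_\alpha$. It shows that $D_n(\alpha,\cdot)$ takes a negative value on $\mathcal O(U_\alpha)$, so $\zeta_\alpha>0$ by Lem. 5.1. If $\alpha$ is minimal outside $J_n$, stability gives $D_n(\alpha,y_\alpha)\ge0$, so $\zeta_\alpha<0$ by (7). Therefore $J_n=J$ eventually. This also proves the length limit for $\alpha\notin J$.

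*Step 3: separation of scales.* Suppress the index $n$, and write $x=\bar T_n$. For $\alpha\in J$ put $x^\alpha=x|U_\alpha$ and $\lambda_\alpha=\|x^\alpha\|$. Since $F_n(x)<F_n(x-x^\alpha)$, (4) gives $D_n(\alpha,x^\alpha)<0$. By (6), stability and Lem. 6.1,

$$
x^\alpha/\lambda_\alpha\to y_\alpha. \tag{12}
$$

Thus each edge of $E_\alpha$ has length of exact order $\lambda_\alpha$. If $\beta$ is the parent of $\alpha$, then $y_\beta$ vanishes on $U_\alpha$, so $\lambda_\alpha/\lambda_\beta\to0$. For a root, $\lambda_\alpha\to0$ by (6). Consequently,

$$
\lambda_\alpha\big/\min_{e\in S_\alpha}x_e\to0. \tag{13}
$$

*Step 4: the second-order term.* Fix $\alpha\in J$, and put $x'=x-x^\alpha$ and $S'=E(x')$. Let $\lambda=1$ if $\alpha$ is a root, and $\lambda=\lambda_\beta$ if it has parent $\beta$. Consider any sequence $y\in\mathcal O(U_\alpha)$ with $s=\|y\|>0$, $y/s\to y_\alpha$ and $s/\lambda\to0$. We claim that

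$$
\frac{\lambda}{s^2}\Big(s^2+2\int\rho(x',y,t)\,d\mu_n(t)\Big)\to h_\alpha. \tag{14}
$$

Let $t_n\to t$ with $E(t_n)=E(t)$, and let $x''$ denote either $x'$ or $x'+y$. For $a\in U_\alpha$, the maximum defining $c_a^{S'}$ runs over $b\in E(t)\setminus L_\alpha$ with $b\nsim a$. All such $b$ lie in $I(S_\alpha)$, by (10). By (3) and Step 3, there is a constant $C$ such that, for all large $n$,

$$
\lambda\,c_a^{S'}(x'',\cdot)\le C\|\cdot\|. \tag{15}
$$

To find the limit of $\lambda/v_b$, we use a standard fact. If differentiable convex functions on an open interval converge pointwise to a differentiable function, their derivatives converge locally uniformly (Rockafellar, 1970, Thm. 25.7). There are three cases.

- Suppose $\alpha$ is a root. Then $x''\to\bar T$. Differentiating $N(x'',\cdot)$ in coordinate $b$ and using (2) gives $v_b(x'',t_n)\to v_b(\bar T,t)$.

- Suppose $\alpha$ has parent $\beta$ and $b\notin L_\beta$. Then $b\in I(S_\beta)$, so (3) and (13) give $\lambda/v_b(x'',t_n)\to0$.

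- Suppose $\alpha$ has parent $\beta$ and $b\in L_\beta$. Then $b\in I(E_\beta)$. Put $x^\circ=x-x^\beta$, so that $(x''-x^\circ)/\lambda\to y_\beta$. For any tree $\tau$, Lem. 3.2, (3), (10) and (13) give
$$
0\le2\rho(x^\circ,x''-x^\circ,\tau)\le\frac{\|\tau\|\,\|x''-x^\circ\|^2}{\min_{e\in S_\beta}x_e}=o(\lambda)\|\tau\|.
$$
Hence $[N(x'',\tau)-N(x^\circ,\tau)]/\lambda\to N(y_\beta,\tau|L_\beta)$, uniformly for bounded $\tau$. The term $N(x^\circ,\tau)$ does not depend on $\tau_b$, since $b$ is compatible with $E(x^\circ)$. Differentiating in coordinate $b$ gives $v_b(x'',t_n)/\lambda\to v_b(y_\beta,t|L_\beta)$.

So, for both choices of $x''$, the quantity $\lambda c_a^{S'}(x'',t_n)$ converges to the corresponding factor in the definition of $g_\alpha(t)$.

If $a\in E(y)$ is not free, then (3) bounds $1/u_a(y,t_n^{S'})$ below by a positive multiple of $1/s$. By (15), this eventually exceeds $c_a^{S'}(x',t_n)$. Such $a$ then contribute to neither bound in Lem. 3.2. Both bounds, multiplied by $\lambda/s^2$, therefore tend to $g_\alpha(t)$, and

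$$
2\lambda s^{-2}\rho(x',y,t_n)\to g_\alpha(t).
$$

By (15) these functions are bounded by $C\|\cdot\|$, which is uniformly integrable under $(\mu_n)$. The extended continuous mapping theorem, applied on the disjoint union of the open orthants, proves (14).

*Step 5: minimization.* The point $x^\alpha$ minimizes

$$
H(y)=\frac n{2\lambda}\big[F_n(x'+y)-F_n(x')\big]
$$

over $\mathcal O(U_\alpha)$. Put $q=\sqrt n\,\lambda_\alpha/\lambda$. By (4), (7), (12) and (14),

$$
H(x^\alpha)\ge-q\big(\zeta_\alpha+o(1)\big)+\tfrac12q^2\big(h_\alpha+o(1)\big).
$$

At $y=\lambda\zeta_\alpha y_\alpha/(h_\alpha\sqrt n)$, equality holds in (7), so $H(y)\to-\zeta_\alpha^2/(2h_\alpha)$. Comparing the two values shows first that $q$ is bounded, and then that $(q-\zeta_\alpha/h_\alpha)^2\to0$.

Multiplying these limits over the ancestors of $\alpha$ and using (12) proves the length limit. The final assertion follows from nonsingularity of $\zeta$ and parts 1 and 2 of Thm. 5.2. ∎

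A tree has at most $r-2$ interior edges, so there are at most $r-2$ generations. This bound is attained.

**Example 6.3.** For $1\le j\le r-2$, let $e_j$ separate $\{1,\dots,j+1\}$ from the other labels. Put $R_j=\{e_1,\dots,e_j\}$ and $R_0=\emptyset$. Start with any distribution having finite variance and a positive density on the maximal orthants. Rescale each coordinate $e_j$ by a positive constant so that

$$
\mathbb E\,T_{e_j}=\mathbb E\,N(1_{e_j},T^{R_{j-1}}).
$$

This is possible because the right sides are positive and involve none of the rescaled coordinates. For the resulting measure, $D_\mu(R_{j-1},1_{e_j})=0$.

The binary topology $R_{r-2}$ is trivially stable. If $R_j$ is stable, (5) shows that $1_{e_j}$ is a local minimizer of $D_\mu(R_{j-1},\cdot)$, with value zero. By geodesic convexity, $R_{j-1}$ is stable. Thus $R_0$ is stable and $\bar T$ is the star tree.

By Lem. 6.1, $\mathcal F$ is a path with directions $1_{e_1},\dots,1_{e_{r-2}}$. The derivative at $\bar T$ is positive in every direction except $1_{e_1}$, and the limit law of $\sqrt n\,\bar T_n$ lives on that ray. Yet $\bar T_n$ has the binary topology $R_{r-2}$ with positive limiting probability. On that event its edge lengths have orders

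$$
n^{-1/2},\ n^{-1},\ \dots,\ n^{-(r-2)/2}.
$$

## 7 Extensions

The proof of Thm. 5.2 uses only nonpositive curvature, pairwise compatibility and the description of geodesics in Sec. 3.1. It therefore applies to all CAT(0) orthant spaces with finitely many axes, where the same description holds (Miller, Owen and Provan, 2015; Barden and Le, 2018). Lem. 6.1 and the positivity of $h_\alpha$ use the combinatorics of trees.

Two questions remain open here. For general measures with atoms, part 2 of Thm. 5.2 gives all limiting probabilities, but we have not determined which topologies of limiting probability zero recur. Without full support, a vertex may have more than one critical ray, and we have not determined the lengths of the later generations of edges.
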